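# Designing Truthful Combinatorial Bandits with Logarithmic Regret for Time-Varying Demand Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Peak electricity demand can be cut by paying consumers to reduce their load. A distributor company that does so knows neither how reliable its consumers are nor what a reduction costs them, and its shortage changes from round to round. This paper shows that it can learn the reliabilities and elicit the costs at the standard regret rates of non-strategic combinatorial bandits. The setting allows multiple units per consumer, non-monotone Lipschitz losses, and arbitrarily time-varying objectives and feasible sets. Our mechanism, Truthful-TollDR, is exactly truthful in expectation for every vector of compliance probabilities. With $n$ consumers, at most $K$ units per round and $T$ rounds, its regret is simultaneously $O(nK\log T/\Delta)$ for an unknown gap $\Delta$ and, up to an additive logarithmic term, the minimax optimal $O(\sqrt{nKT})$. We also show that the usual route to truthfulness cannot give this result: any rule that is monotone in each round separately can be forced to suffer regret $\tilde\Omega(1/\Delta^2)$.

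## 1. Introduction

At peak hours, a distributor company (DC) often finds it cheaper to pay for load reductions than to buy power. To choose whom to ask, it needs each consumer's cost per unit and *compliance probability* (CP), the chance that a requested unit is actually reduced. The CPs can be learnt by trial. The costs have to be reported, and consumers will misreport if it pays.

Singh et al. (2021) cast multi-unit demand response as a combinatorial multi-armed bandit (CMAB) and identified two obstacles. The loss is not monotone in the CPs, and the optimal allocation moves with the shortage (see also Li et al., 2020). They state a regret bound of order $\log T/\Delta^2$ against a min-knapsack benchmark. Their DC pays the reported costs and takes them to be true. This paper asks what can be guaranteed when the reports are strategic.

Deterministic bandit mechanisms that are truthful for every realization have regret $\Omega(T^{2/3})$ (Babaioff et al., 2014). With randomized payments, it suffices for the allocation to be monotone in each bid, and Babaioff et al. (2015) obtain near-optimal regret this way when one arm is chosen from a fixed set. Their guarantee was recently extended to adversarial rewards (arXiv:2612.32604). Related mechanisms exist for demand response and procurement (Jain et al., 2014; 2018; Bhat et al., 2019). For changing contexts, Abhishek et al. (2020) report $\tilde O(\sqrt T)$ regret in single-slot linear auctions, and Chen et al. (2026) obtain exact truthfulness in procurement by exploring first and then committing. Without incentives, combinatorial UCB has regret $O(nK\log T/\Delta)$ and $O(\sqrt{nKT\log T})$ for monotone rewards (Kveton et al., 2015; Wang & Chen, 2017). We know of no truthful mechanism attaining either rate for general time-varying combinatorial problems.

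In this work, we attain both rates and remove the logarithm from the second (Theorems 2 and 3). For the loss of Singh et al., the mechanism runs in polynomial time, competes with the exact optimum, and can also elicit capacities.

The difficulty is that one consumer's bid changes what is learnt about the others, which changes every later allocation. Theorem 4 shows that controlling this effect round by round costs an extra factor of nearly $1/\Delta$. We control it cumulatively instead. The optimizer chooses which estimate of each CP to use, and pays a concave toll for that choice. The history then enters only through the tolls, whose combined effect always has the right sign when summed over time.

Several tools are borrowed. The coupling through fixed outcome sequences and the resampled payments follow Babaioff et al. (2015). The sample sizes follow MOSS (Audibert & Bubeck, 2009). Mixing in a strictly truthful lottery is an idea of Nissim et al. (2012). Each round solves a congestion equilibrium (Beckmann et al., 1956), and for linear tolls Lemma 3 is the familiar energy inequality for proximal steps (Rockafellar, 1976).

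## 2. Mathematical Model

Consumer $i\in\{1,\dots,n\}$ has a capacity $k_i\ge1$, a private cost $c_i\in[0,1]$ per reduced unit, and an unknown CP $p_i\in[0,1]$. Let $\bar K=\sum_i k_i$.

At the start of round $t\le T$, the DC sees a nonempty feasible set $\mathcal X_t\subseteq\prod_i\{0,\dots,k_i\}$ and a function $G_t:\mathcal X_t\times[0,1]^n\to[0,H]$. Every feasible $\mathbf x$ has $\sum_i x_i\le K$, where $1\le K\le\bar K$. The sequence $(\mathcal X_t,G_t)$ is arbitrary but does not depend on the play. The DC chooses $\mathbf x_t\in\mathcal X_t$ and observes independent reductions $X_{i,t}\sim\mathrm{Bin}(x_{i,t},p_i)$. The expected loss is

$$L_t(\mathbf x)=G_t(\mathbf x,p)+\sum_i c_ip_ix_i .$$

We assume only that, for some $B\ge1$ and all $q,q'\in[0,1]^n$,

$$|G_t(\mathbf x,q)-G_t(\mathbf x,q')|\le (B-1)\sum_i x_i|q_i-q_i'|. \tag{1}$$

The DC knows $T,K,B$ and $H$. The model of Singh et al., with market price $C$ and shortage $\mathcal E_t\in[0,\mathcal E_{\max}]$, is the case in which all allocations are feasible and

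$$G_t(\mathbf x,p)=C\Big(\sum_i x_ip_i-\mathcal E_t\Big)^2+C\sum_i x_ip_i(1-p_i). \tag{2}$$

It satisfies (1) with $B=1+C(2\max\{K,\mathcal E_{\max}\}+1)$.

Before round 1, each consumer reports a cost $\hat c_i\in[0,1]$. Her utility is her payment minus $c_i\sum_tX_{i,t}$. A mechanism is *truthful* if reporting $c_i$ maximizes her expected utility for every $p$, every sequence $(\mathcal X_t,G_t)$ and all reports of the others. The expectation is over the mechanism's coins and the reductions, so no prior is involved. It is *individually rational* if a truthful consumer's utility is nonnegative in every realization.

Let $r_t(\mathbf x)=L_t(\mathbf x)-L_t(\mathbf x_t^*)$, where $\mathbf x_t^*$ minimizes $L_t$ over $\mathcal X_t$. Under truthful reports, define

$$\mathcal R_T(\Delta)=\mathbb E\sum_{t\le T}r_t(\mathbf x_t)\,\mathbb I\{r_t(\mathbf x_t)\ge\Delta\}.$$

The regret is $\mathcal R_T=\mathcal R_T(0)$, and $\mathcal R_T\le \mathcal R_T(\Delta)+T\Delta$ for every $\Delta>0$. An instance *has gap* $\Delta$ if every nonzero $r_t(\mathbf x)$ is at least $\Delta$. In that case $\mathcal R_T=\mathcal R_T(\Delta)$.

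## 3. TollDR for Monotone Allocation

We first describe a fractional process, TollDR. Its inputs are bids $b\in[0,1]^n$ and, for each consumer, an infinite *tape* of bits. The bits stand for the outcomes of her successive units. Put

$$M=4\bar KT\lceil H+K\rceil,\qquad \epsilon_\ell=2^{-\ell},\qquad \ell^*=\lceil\log_4(KT/n)\rceil,$$

and, for $\ell\ge1$,

$$s_\ell=4^{\ell+1}\big(1+(\ell^*-\ell)_+\big),\qquad d_{i,\ell}=2s_\ell+10k_i\lceil\ln M\rceil,\qquad \nu_{i,\ell}=\sum_{j=1}^{\ell}d_{i,j}.$$

The $s_\ell$ are increasing. Set $\nu_{i,0}=0$, and let $\lambda_i(N)$ be the largest $\ell$ with $\nu_{i,\ell}\le N$.

**Estimates.** Let $\hat p_{i,\ell}$ be the mean of the first $s_\ell$ bits of tape $i$. Set $q_{i,\ell}=0$ for $\ell\le0$. For $\ell\ge1$, let $q_{i,\ell}$ be the point of $[q_{i,\ell-1},\,q_{i,\ell-1}+\epsilon_{\ell-1}]$ nearest to $\hat p_{i,\ell}-\epsilon_\ell/2$. This is a lower confidence bound at *level* $\ell$. On every tape, $q_{i,\ell}\in[0,1]$ and

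$$0\le q_{i,\ell}-q_{i,j}\le2(\epsilon_j-\epsilon_\ell)\qquad(j\le\ell). \tag{3}$$

Disagreement between these estimates and the data is recorded by

$$z_{i,0}=0,\qquad z_{i,\ell}=\max_{1\le j\le\ell}\big(|q_{i,j}-\hat p_{i,j}|-2\epsilon_j\big)_+ .$$

**Plans and loads.** A *plan* $a=(\mathbf x,\ell_1,\dots,\ell_n)$ is a feasible allocation together with a level $\ell_i\ge0$ for each consumer. Write $q(a)=(q_{i,\ell_i})_i$. In round $t$, TollDR chooses a distribution $\pi_t$ over plans. The *loads* start at zero and follow

$$y_{i,\ell,t}=y_{i,\ell,t-1}+\mathbb E_{a\sim\pi_t}\big[x_i\,\mathbb I\{\ell_i=\ell\}\big],\qquad N_{i,t}=\sum_\ell y_{i,\ell,t}. \tag{4}$$

A plan is *open* in round $t$ if $\ell_i\le\lambda_i(N_{i,t-1})$ for all $i$.

**Tolls.** Let $\phi_i$ and $\chi_i$ be the piecewise linear functions on $[0,\infty)$ that interpolate

$$\phi_i(\nu_{i,\ell})=q_{i,\ell-2}+1/M,\qquad \chi_i(\nu_{i,\ell})=-8\epsilon_\ell\qquad(\ell\ge0).$$

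There is one toll for each consumer and one for each of her levels:

$$P_i(N)=b_i\phi_i(N)+\chi_i(N),\qquad \psi_{i,\ell}(y)=B\epsilon_\ell\Big(\frac{y}{2d_{i,\ell+1}}-4\Big)+Bz_{i,\ell}.$$

The negative terms act as exploration bonuses. The *score* of a plan is

$$F_t(a)=G_t(\mathbf x,q(a))+\sum_ix_i\big[P_i(N_{i,t})+\psi_{i,\ell_i}(y_{i,\ell_i,t})\big].$$

**The rule.** The scores use the loads *after* round $t$, so they depend on $\pi_t$. Given a tolerance $\eta\ge0$, TollDR uses a deterministic solver to choose $\pi_t$, supported on open plans, with

$$\mathbb E_{\pi_t}F_t\le F_t(a)+\eta\quad\text{for every open plan }a. \tag{5}$$

A solution exists. Through (4), the function

$$\Phi(\pi_t)=\mathbb E_{\pi_t}G_t(\mathbf x,q(a))+\sum_i\int_0^{N_{i,t}}P_i+\sum_{i,\ell}\int_0^{y_{i,\ell,t}}\psi_{i,\ell}$$

has partial derivatives $F_t(a)$. Its minimizer over distributions on open plans therefore satisfies (5) with $\eta=0$.

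Write $\lambda=\lambda_i(N_{i,t-1})$. Since $N_{i,t}<\nu_{i,\lambda+1}+k_i\le\nu_{i,\lambda+2}$, round $t$ needs the estimates of consumer $i$ only up to level $\lambda$.

**Theorem 1.** *Fix any tapes. Let $b'$ differ from $b$ only in that $b_i'>b_i$, and let $N'$ and $N$ be the loads of the two runs. Then, for every $\tau\le T$,*

$$N'_{i,\tau}\le N_{i,\tau}+\frac{2\eta MT}{b_i'-b_i}.$$

Thus for $\eta=0$, raising a bid never raises the bidder's cumulative allocation. All proofs are in the appendix.

## 4. Truthful-TollDR for Private Costs

The DC has to ask for whole units, and it can read only outcomes it has observed. Algorithm 1 samples from TollDR and gives up in the rare event that data are missing. A small lottery absorbs this error and the numerical tolerance.

---

**Algorithm 1** Truthful-TollDR

**Input:** reports $\hat c_1,\dots,\hat c_n$. **Output:** unit prices and allocations $\mathbf x_1,\dots,\mathbf x_T$.

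1. Independently for each $i$, choose an effective report $\tilde c_i$ and a price, paid for every unit she reduces.
   - With probability $1-1/M$, both equal $\hat c_i$.
   - Otherwise, draw $\tilde c_i$ uniformly from $[0,1]$. The price is $M$ if $\tilde c_i>\hat c_i$, and $1$ if not.
2. Set $b_i=\lceil M\tilde c_i\rceil/M$.
3. With probability $1/M$, run the *lottery*. Draw a uniform consumer $j$. With probability $1-b_j$, play a maximizer of $x_j$ in every round, and otherwise a minimizer. Break ties without using the bids.
4. If the lottery is not run, then for $t=1,\dots,T$:
   - If an estimate needed in round $t$ uses bits not yet observed, *halt* and play arbitrary feasible allocations from now on.
   - Solve (5) with $\eta=M^{-5}$. Draw $a_t\sim\pi_t$ and play its allocation.
   - Append $X_{i,t}$ ones and $x_{i,t}-X_{i,t}$ zeros to each tape $i$, in uniformly random order.

---

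**Theorem 2.** *Truthful-TollDR is truthful and individually rational.*

**Theorem 3.** *For every $\Delta>0$, with absolute implied constants,*

$$\mathcal R_T(\Delta)=O\left(\frac{B^2nK}{\Delta}\ln\Big(e+\frac{T\Delta^2}{B^2nK}\Big)+B\bar K\ln M\right).$$

*In particular, $\mathcal R_T\le\bar{\mathcal R}$ on every instance, where $\bar{\mathcal R}=O\big(B\sqrt{nKT}+B\bar K\ln M\big)$.*

The mechanism is not given $\Delta$. The next two results complete the picture for the model of Singh et al., in which capacities are also reported.

**Corollary 1.** *For the loss (2), Theorems 2 and 3 hold with a number of arithmetic operations polynomial in $\bar K,T,C$ and $\mathcal E_{\max}$.*

**Corollary 2.** *Suppose that $\mathbf 0$ is always feasible and that $k_i$ is only a public bound on a private capacity, which can be understated but not overstated. Run Algorithm 1 on the allocations that respect the declared capacities. Also pay consumer $i$ a one-time fee of $\sqrt{8k_iT\bar{\mathcal R}}$ per declared unit. This mechanism is truthful in cost and capacity jointly, and satisfies Theorem 3.*

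The fee grows as $T^{3/4}$, so it vanishes per round.

## 5. Lower Bounds

The term $B\sqrt{nKT}$ is necessary even with public costs. Auer et al. (2002, proof of Theorem 5.1) give, for $T\ge m\ge2$, a distribution over $m$-armed Bernoulli bandits on which every algorithm has expected regret at least $\sqrt{mT}/20$. Take $K$ independent copies with $m=n/K$, and require one unit from each copy. With $c_i=1$ and $G_t=(B-1)\sum_i x_ip_i$, the regret is at least $B\sqrt{nKT}/20$.

Call an allocation rule *round-wise monotone* if $\mathbb E[x_{i,t}]$ is nonincreasing in $\hat c_i$ for every $i$, $t$, $p$ and all other reports. This holds for any rule that explores without using the bids and then optimizes. It also follows from the pointwise monotonicity in the characterization of Babaioff et al. (2014).

**Theorem 4.** *For an integer $D\ge3$, let $n=64D^2+1$, $T=2^{5D^2+3D}$ and $\Delta=2^{-D}/(64D)$. There is a sequence $(\mathcal X_t,G_t)$ with $B=1$, $H=2$ and all $k_i\le9$ such that every round-wise monotone rule has*

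$$\mathcal R_T>\frac{4^D}{256}=\Omega\Big(\frac1{\Delta^2\log T}\Big)$$

*on some instance $(c,p)$ with gap $\Delta$. The rule may be randomized and may know the sequence and $\Delta$.*

On these instances, Theorem 3 gives regret $O(\log^3T/\Delta)$. Cumulative monotonicity is therefore almost quadratically cheaper than round-wise monotonicity.

## 6. Conclusion

For time-varying, non-monotone, multi-unit problems, truthful elicitation of costs preserves both the minimax rate and the logarithmic rate of combinatorial UCB. To obtain the latter, a mechanism must balance incentives across rounds.

Some limitations remain. Truthfulness holds in expectation over the reductions, and we do not know whether the same rates are possible for every realization. As in other resampling schemes, a large price is paid with small probability. The running time is a polynomial of high degree. Finally, for independent arms with linear rewards, non-strategic algorithms can improve the factor $K$ in the logarithmic bound (Combes et al., 2015), and our mechanism does not.

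## 7. Appendix

### 7.1. Proof of Theorem 1

**Lemma 1.** *Every toll $P_i$ and $\psi_{i,\ell}$ is concave, increasing and $B$-Lipschitz.*

*Proof.* The claim is immediate for the affine $\psi_{i,\ell}$. On $[\nu_{i,\ell-1},\nu_{i,\ell}]$, the function $\chi_i$ rises by $8\epsilon_\ell$, and $\phi_i$ rises by $q_{i,\ell-2}-q_{i,\ell-3}\in[0,8\epsilon_\ell]$. So the rise of $P_i$ lies in $[8\epsilon_\ell,16\epsilon_\ell]$ and is nonincreasing in $\ell$. The lengths $d_{i,\ell}\ge32$ are increasing. Hence the slopes are positive, nonincreasing and at most $1$. □

**Lemma 2.** *In each round, the minimum of $F_t$ over all plans is attained by an open plan. Hence (5) holds for all plans.*

*Proof.* Let $\lambda=\lambda_i(N_{i,t-1})$. Level $\lambda$ has received load only in rounds that began with total load at least $\nu_{i,\lambda}$. Therefore

$$y_{i,\lambda,t}\le N_{i,t}-\nu_{i,\lambda}\le d_{i,\lambda+1}+k_i\le2d_{i,\lambda+1},$$

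and its toll is at most $-3B\epsilon_\lambda+Bz_{i,\lambda}$.

A level $\ell>\lambda$ has no load, so its toll is $-4B\epsilon_\ell+Bz_{i,\ell}$, with $z_{i,\ell}\ge z_{i,\lambda}$. By (1) and (3), replacing $\ell_i=\ell$ by $\lambda$ increases the score of a plan by at most

$$Bx_i\big[2(\epsilon_\lambda-\epsilon_\ell)-3\epsilon_\lambda+4\epsilon_\ell\big]=Bx_i(2\epsilon_\ell-\epsilon_\lambda)\le0 .$$

Doing this for each such $i$ gives an open plan. □

**Lemma 3.** *Let $f$ be concave, nondecreasing and Lipschitz on $[0,\infty)$. Let $(u_t)$ and $(u'_t)$ be nondecreasing sequences with $u_0=u_0'=0$, and put $D_t=u'_t-u_t$. Then, for every $\tau$,*

$$\sum_{t=1}^{\tau}\big(f(u_t')-f(u_t)\big)(D_t-D_{t-1})\ge0 .$$

*Proof.* Let $\dot f$ be the right derivative and $\gamma_t=\int_0^1\dot f\big((1-\theta)u_t+\theta u'_t\big)\,d\theta$. Then $f(u'_t)-f(u_t)=\gamma_tD_t$. Both sequences are nondecreasing, so $\gamma_t$ is nonnegative and nonincreasing in $t$. Since $D_t(D_t-D_{t-1})\ge\frac12(D_t^2-D_{t-1}^2)$, summation by parts bounds the sum below by

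$$\tfrac12\gamma_\tau D_\tau^2+\tfrac12\sum_{t<\tau}(\gamma_t-\gamma_{t+1})D_t^2\ge0 .\qquad\square$$

*Proof of Theorem 1.* Primes refer to the run with $b'$, and $P_j$ is the toll defined by $b$. By Lemma 2,

$$\mathbb E_{\pi_t}F_t\le\mathbb E_{\pi_t'}F_t+\eta,\qquad \mathbb E_{\pi'_t}F'_t\le\mathbb E_{\pi_t}F'_t+\eta .$$

Adding these gives

$$(\mathbb E_{\pi'_t}-\mathbb E_{\pi_t})[F_t'-F_t]\le2\eta . \tag{6}$$

The estimates and the functions $\phi,\chi,\psi$ depend only on the tapes. So $G_t$ cancels, and

$$\begin{aligned}F'_t(a)-F_t(a)={}&(b_i'-b_i)\,\phi_i(N'_{i,t})\,x_i+\sum_jx_j\big[P_j(N'_{j,t})-P_j(N_{j,t})\big]\\&+\sum_{j,\ell}x_j\,\mathbb I\{\ell_j=\ell\}\big[\psi_{j,\ell}(y'_{j,\ell,t})-\psi_{j,\ell}(y_{j,\ell,t})\big].\end{aligned}$$

Insert this in (6) and sum over $t\le\tau$. By (4), each toll contributes a sum of the form in Lemma 3, which is nonnegative by Lemma 1.

Now write $D_t=N'_{i,t}-N_{i,t}$ and $w_t=\phi_i(N'_{i,t})$. We have shown that, for every $\tau\le T$,

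$$S_\tau:=\sum_{t\le\tau}w_t(D_t-D_{t-1})\le S:=\frac{2\eta T}{b_i'-b_i}.$$

The weights $w_t$ are nondecreasing and at least $1/M$. Summing by parts once more,

$$D_\tau=\frac{S_\tau}{w_\tau}+\sum_{t<\tau}\Big(\frac1{w_t}-\frac1{w_{t+1}}\Big)S_t\le\frac S{w_1}\le MS .\qquad\square$$

### 7.2. Proof of Theorem 2

Given their sum, independent Bernoulli bits with a common mean are in uniformly random order. So Step 4 can be generated as follows. Draw independent infinite tapes, with Bernoulli$(p_i)$ bits on tape $i$. Run TollDR on them for all $T$ rounds. Then draw $a_t\sim\pi_t$, independently given the tapes. Step 4 plays these plans until it halts, and each requested unit reveals the next bit of its tape.

**Lemma 4.** *Step 4 halts with probability at most $nTM^{-5}$.*

*Proof.* Condition on the tapes. Fix $i$ and $t$ with $\lambda=\lambda_i(N_{i,t-1})\ge1$. Let $Y$ be the number of units of consumer $i$ in $a_1,\dots,a_{t-1}$. It is a sum of independent variables in $[0,k_i]$, with mean

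$$N_{i,t-1}\ge d_{i,\lambda}\ge 2s_\lambda+10k_i\ln M .$$

Using $e^{-u}\le1-u/2$ on $[0,1]$,

$$\mathbb P(Y<s_\lambda)\le e^{s_\lambda/k_i}\,\mathbb Ee^{-Y/k_i}\le e^{(s_\lambda-N_{i,t-1}/2)/k_i}\le M^{-5}.$$

Halting requires one of these at most $nT$ events. □

**Lemma 5.** *In Steps 2–4, $\mathbb E\sum_tx_{i,t}$ is nonincreasing in $\tilde c_i$.*

*Proof.* It suffices to compare rounded bids with $b_i'-b_i\ge1/M$. If $x_i$ is constant on every $\mathcal X_t$, there is nothing to prove.

Otherwise, the lottery with $j=i$ occurs with probability $1/(nM)$, and its contribution to the expectation falls by at least $1/(nM^2)$. The lottery with $j\ne i$ is unaffected.

In Step 4, the expected number of requested units is within $k_iT\cdot nTM^{-5}$ of $\mathbb EN_{i,T}$, by Lemma 4. By Theorem 1, its contribution rises by at most

$$\frac{2T}{M^3}+\frac{2k_inT^2}{M^5}\le\frac1{nM^2},$$

where we used $M\ge4\bar KT$ and $n,k_i\le\bar K$. □

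*Proof of Theorem 2.* Let $A(u)$ be consumer $i$'s expected total reduction given $\tilde c_i=u$, averaged over the effective reports of the others. It equals $p_i\,\mathbb E\sum_tx_{i,t}$, so it is nonincreasing by Lemma 5. Her expected utility is

$$\Big(1-\frac1M\Big)\Big[(\hat c_i-c_i)A(\hat c_i)+\int_{\hat c_i}^1A\Big]+\frac{1-c_i}{M}\int_0^1A . \tag{7}$$

The bracket for the report $c_i$ exceeds the bracket for $\hat c_i$ by $\int_{c_i}^{\hat c_i}\big(A(u)-A(\hat c_i)\big)\,du\ge0$. This proves truthfulness. The price is never below $\hat c_i$, which gives individual rationality. □

### 7.3. Proof of Theorem 3

Put $\delta_{i,0}=0$ and $\delta_{i,\ell}=|\hat p_{i,\ell}-p_i|$. Call level $\ell$ *bad* for $i$ if $\delta_{i,\ell}>\epsilon_\ell/2$. Let $Z_i$ be the supremum of $\delta_{i,\ell}$ over bad levels, or $0$ if there are none.

**Lemma 6.** *For all $\ell\ge0$,*

$$p_i-\epsilon_\ell-4Z_i\le q_{i,\ell}\le p_i+8Z_i,\qquad z_{i,\ell}\le9Z_i .$$

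*Moreover, $\mathbb E\delta_{i,\ell}^4\le\epsilon_\ell^4$ and $\mathbb EZ_i^2=O(n/(KT))$.*

*Proof.* We drop the index $i$. Before the first bad level, $q_\ell\in[p-\epsilon_\ell,p]$ by induction. Indeed, $q_\ell$ is then the projection of a point of $[p-\epsilon_\ell,p]$ onto an interval containing $p$.

If $j$ is the first bad level, then $\epsilon_{j-1}<4Z$. For $\ell\ge j$, (3) gives $p-\epsilon_{j-1}\le q_\ell\le p+2\epsilon_{j-1}$. This proves the bounds on $q_\ell$. Together with $\delta_\ell\le\epsilon_\ell/2+Z$, they give $|q_\ell-\hat p_\ell|\le\frac32\epsilon_\ell+9Z$, and so $z_\ell\le9Z$.

For $\ell\geq1$, integrating Hoeffding's bound $\mathbb P(\delta_\ell>u)\le2e^{-2s_\ell u^2}$ gives $\mathbb E\delta_\ell^4\le s_\ell^{-2}\le\epsilon_\ell^4$ and

$$\mathbb E\big[\delta_\ell^2\,\mathbb I\{\ell\text{ bad}\}\big]\le2e^{-s_\ell\epsilon_\ell^2/2}\Big(\frac{\epsilon_\ell^2}4+\frac1{2s_\ell}\Big)\le4^{-\ell}e^{-2(\ell^*-\ell)_+}.$$

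Since $e^2>4$, these terms sum to $O(4^{-\ell^*})=O(n/(KT))$. □

Define the nonincreasing functions

$$u_{i,\ell}(y)=B\Big(6\epsilon_\ell+\delta_{i,\ell}-\frac{\epsilon_\ell\,y}{2d_{i,\ell+1}}\Big)_+,\qquad v_i(N)=16\,\epsilon_{\lambda_i(N)} .$$

Let $e_t(a)=F_t(a)-\min F_t\ge0$. Lemma 2 gives $\mathbb E_{\pi_t}e_t\le\eta$.

**Lemma 7.** *If $b_i=\lceil Mc_i\rceil/M$ for all $i$, then every plan $a$ satisfies*

$$r_t(\mathbf x)\le\sum_ix_i\,u_{i,\ell_i}(y_{i,\ell_i,t})+\sum_ix_i\,v_i(N_{i,t})+\sum_ix^*_{i,t}\,17BZ_i+\frac{2K}M+e_t(a).$$

*Proof.* Write

$$r_t(\mathbf x)=[L_t(\mathbf x)-F_t(a)]+e_t(a)+[\min F_t-L_t(\mathbf x_t^*)].$$

For the first bracket, let $\lambda=\lambda_i(N_{i,t})$. By (3), $\phi_i(N_{i,t})\ge q_{i,\lambda-2}\ge q_{i,\ell_i}-8\epsilon_\lambda$. Also $\chi_i(N_{i,t})\ge-8\epsilon_\lambda$ and $c_i\le b_i\le1$. Hence

$$c_ip_i-P_i(N_{i,t})\le|p_i-q_{i,\ell_i}|+v_i(N_{i,t}).$$

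By (1), the first bracket is at most

$$\sum_ix_i\big[B|p_i-q_{i,\ell_i}|-\psi_{i,\ell_i}(y_{i,\ell_i,t})+v_i(N_{i,t})\big].$$

The definition of $z$ gives $|p_i-q_{i,\ell}|\le2\epsilon_\ell+z_{i,\ell}+\delta_{i,\ell}$. The terms in $z$ cancel, which yields the first two sums of the lemma.

For the last bracket, pair $\mathbf x_t^*$ with levels that carry no load. By Lemma 6, $P_i(N_{i,t})-c_ip_i\le8Z_i+2/M$. So each unit of consumer $i$, at such a level $\ell$, contributes at most

$$(B-1)(\epsilon_\ell+8Z_i)+8Z_i+\frac2M-4B\epsilon_\ell+9BZ_i\le17BZ_i+\frac2M .\qquad\square$$

*Proof of Theorem 3.* Resampling, the lottery and halting have total probability at most $3n/M$. Since $r_t\le H+K$, they add at most $1$ to the regret. It remains to bound the regret of the plans $a_t\sim\pi_t$ under the rounded true costs.

Let $\gamma=\Delta/(6K)$ and $\langle w\rangle=w\,\mathbb I\{w\ge\gamma\}$. In Lemma 7, replace each of $u$, $v$ and $17BZ_i$ by its truncation $\langle\cdot\rangle$. This lowers the right side by at most $3K\gamma=\Delta/2$. So $r_t\,\mathbb I\{r_t\ge\Delta\}$ is at most twice the truncated right side.

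Average over $\pi_t$ and sum over $t$. By (4), the first two sums become right-endpoint Riemann sums of nonincreasing functions, so they are bounded by integrals. Since $T(2K/M+\eta)\le1$,

$$\mathcal R_T(\Delta)\le3+2\sum_i\mathbb E\Big[\sum_\ell\int_0^\infty\langle u_{i,\ell}\rangle+\int_0^\infty\langle v_i\rangle\Big]+2\sum_{t,i}x_{i,t}^*\,\mathbb E\langle17BZ_i\rangle . \tag{8}$$

We have $\langle w\rangle\le w^2/\gamma$, so Lemma 6 bounds the last term by $O(B^2nK/\Delta)$.

Put $\theta=\gamma/B$ and $W=6\epsilon_\ell+\delta_{i,\ell}$. The region under $u_{i,\ell}$ is a triangle of height $BW$ and base $2d_{i,\ell+1}W/\epsilon_\ell$. Since $\mathbb EW^4=O(\epsilon_\ell^4)$,

$$\mathbb E\int_0^\infty\langle u_{i,\ell}\rangle\le\frac{Bd_{i,\ell+1}}{\epsilon_\ell}\,\mathbb E\big[W^2\,\mathbb I\{W\ge\theta\}\big]=O\Big(Bd_{i,\ell+1}\epsilon_\ell\min\{1,\epsilon_\ell^2/\theta^2\}\Big).$$

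The same bound holds for each term of $\int_0^\infty\langle v_i\rangle=\sum_\ell d_{i,\ell+1}\langle16\epsilon_\ell\rangle$, because $\gamma\ge\theta$.

Let $j=\log_2(1/\theta)$. Then

$$d_{i,\ell+1}\le32\cdot4^\ell\big(1+(\ell^*-j)_++|\ell-j|\big)+10k_i\lceil\ln M\rceil,$$

$$4^\ell\epsilon_\ell\min\{1,\epsilon_\ell^2/\theta^2\}=2^{-|\ell-j|}/\theta .$$

Summing over $\ell$, consumer $i$ contributes

$$O\Big(\frac B\theta\big(1+(\ell^*-j)_+\big)+Bk_i\ln M\Big)$$

to the middle term of (8). Finally, $B/\theta=6B^2K/\Delta$ and $4^{\ell^*-j}\le T\Delta^2/(B^2nK)$. Summing over $i$ proves the first claim. The choice $\Delta=B\sqrt{nK/T}$ proves the second. □

The proof also bounds the regret of Steps 2–4 alone, with the effective reports in the role of costs.

### 7.4. Proofs of the Corollaries

*Proof of Corollary 1.* For (2), $B$ and $M$ are polynomially bounded, and so are the scores and the number of open levels. At fixed loads, the score has the form

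$$C\Big(\sum_ix_iq_{i,\ell_i}-\mathcal E_t\Big)^2+\sum_if_i(x_i,\ell_i).$$

Round the estimates inside the square to an inverse-polynomial grid, fine enough that no score changes by more than $\eta/4$. Run a knapsack dynamic program over the consumers, storing the least $\sum f_i$ for each value of the rounded partial sum. This finds an open plan $a$ within $\eta/2$ of the minimum score.

Now apply the Frank–Wolfe method to $\Phi$, starting from any open plan. If $F_t(a)\ge\mathbb E_{\pi}F_t-\eta/2$ at the current $\pi$, then (5) holds and we stop. Otherwise, the derivative of $\Phi$ towards $a$ is below $-\eta/2$. By Lemma 1, this derivative is $8BK^2$-Lipschitz along the segment. A step of length $\eta/(16BK^2)$ therefore lowers $\Phi$ by at least $\eta^2/(64BK^2)$. The range of $\Phi$ is polynomially bounded, so the method stops after polynomially many steps. □

*Proof of Corollary 2.* Fix the declared capacities and effective reports of the others. When $i$ declares capacity $k$, let $A_k(u)$ be her expected reduction at effective report $u$. Let $V_k(u)=\sum_t\min L_t$ be the optimal total loss when her cost is $u\in\mathbb R$. The function $V_k$ is nondecreasing and $k_iT$-Lipschitz.

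By Theorem 3, for $u\in[0,1]$ and all real $u'$,

$$V_k(u')\le V_k(u)+\bar{\mathcal R}+(u'-u)A_k(u).$$

Take $u'=u\pm h$ with $h=\sqrt{2\bar{\mathcal R}/(k_iT)}$ and integrate over $u\in[c,1]$. For every $c\in[0,1]$, this gives

$$\Big|\int_c^1A_k-\big(V_k(1)-V_k(c)\big)\Big|\le\frac{hk_iT}2+\frac{\bar{\mathcal R}}h=\sqrt{2k_iT\bar{\mathcal R}} .$$

Round $t$ contributes $(\min_{x_i<k}L_t-\min_{x_i=k}L_t)_+$ to $V_{k-1}-V_k$, or zero if $x_i=k$ is infeasible. As functions of $u$, the first minimum has slope at most $(k-1)p_i$ and the second has slope $kp_i$. So $V_{k-1}-V_k$ is nonincreasing, and $V_k(1)-V_k(c)$ is nondecreasing in $k$.

Understating capacity therefore raises any integral $\int_c^1A_k$ by at most $\sqrt{8k_iT\bar{\mathcal R}}$. For each declared capacity, the true cost is the best report. By (7), a joint deviation thus gains at most $\sqrt{8k_iT\bar{\mathcal R}}$, and it forfeits at least that much in fees. □

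### 7.5. Proof of Theorem 4

**The sequence.** Put $m=32D$, $g_s=2^{-s}$ and $g=g_D$, so that $\Delta=g/(2m)$. Let $\rho$ be the normalized Hamming distance on $\{0,1\}^m$. By Hoeffding's bound, a ball of radius $1/4$ contains at most an $e^{-m/8}$ fraction of the cube. Greedy packing gives a code $\mathcal C$ with $32^D\le e^{m/8}$ words at pairwise distance at least $1/4$.

There is one consumer $0$, and one consumer $(s,r,\beta)$ for each $1\le s\le D$, $1\le r\le m$ and $\beta\in\{0,1\}$. We call $s$ her *group*. Each *type* $\tau\in\mathcal C^D$ occurs in $8^D$ rounds, in any order, giving $T$ rounds in all. A round of type $\tau$ has two feasible allocations.

- The *safe* allocation is $\mathbf 0$, with $G_t=\frac12+\sum_{s<D}g_s-\Delta$.
- The *risky* allocation has $G_t=0$. It asks one unit of consumer $0$. It asks one unit of $(s,r,\beta)$ if $\beta=\tau_{s,r}$, and nine units otherwise.

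**The instances.** Consumer $0$ has cost $1$ and CP $p_0\in\{\frac12,\frac12-2g\}$. All other CPs are $1$. For $\sigma\in\mathcal C^D$, the profile $c^\sigma$ gives $(s,r,\beta)$ cost $g_s/m$ if $\beta=\sigma_{s,r}$, and cost $0$ otherwise. The profile $c^{\sigma,s}$ is $c^\sigma$ with the costs of group $s$ set to $0$. It does not depend on $\sigma_s$.

When $p_0=\frac12$, the risky loss minus the safe loss is

$$\Delta+g+8\sum_jg_j\,\rho(\sigma_j,\tau_j)\qquad\text{under }c^\sigma, \tag{9}$$

$$\Delta+g-g_s+8\sum_{j\ne s}g_j\,\rho(\sigma_j,\tau_j)\qquad\text{under }c^{\sigma,s}. \tag{10}$$

The other value of $p_0$ subtracts $2g$. All these differences are odd multiples of $\Delta$, so every instance has gap $\Delta$.

Suppose that a round-wise monotone rule has regret at most $R=4^D/256$ on all of them.

**Some profile explores little.** For $0\le s\le D$, let $I_s(\sigma)$ be the set of rounds whose type has a longest common prefix of exactly $s$ words with $\sigma$. Let $E_s(\sigma)$ be the expected number of risky plays in $I_s(\sigma)$ under $c^\sigma$ and $p_0=\frac12$.

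On $I_0(\sigma)$, (9) is at least $2g_1=1$. Hence $E_0(\sigma)\le R$.

Now let $s\ge1$. Every consumer is asked for something in the risky allocation and for nothing in the safe one. Lower the costs of group $s$ to zero, one consumer at a time. By round-wise monotonicity, the probability of a risky play cannot fall in any round. So the rule makes at least $E_s(\sigma)$ expected risky plays in $I_s(\sigma)$ under $c^{\sigma,s}$.

On $I_s(\sigma)$, (10) is at least $\Delta$. This is immediate for $s=D$. For $s<D$, the term $j=s+1$ is at least $2g_{s+1}=g_s$.

As $\sigma_s$ varies with the other words fixed, the sets $I_s(\sigma)$ are disjoint and the profile $c^{\sigma,s}$ stays the same. Its regret bound gives $\sum_{\sigma_s\in\mathcal C}E_s(\sigma)\le R/\Delta$. Averaging over $\sigma$, we find one with

$$\sum_{s=1}^DE_s(\sigma)\le\frac{DR}{32^D\Delta}=\frac{D^2}{4^{D+1}}\le\frac18 .$$

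**That profile fails to learn.** Fix this $\sigma$ and compare the two values of $p_0$ under $c^\sigma$. Only risky plays reveal anything about $p_0$. When $p_0=\frac12$, their expected number is at most $R+\frac18$. Each has Kullback–Leibler divergence $-\frac12\ln(1-16g^2)\le16g^2$. By the chain rule, the divergence between the two laws of the history is at most

$$16g^2\Big(R+\frac18\Big)=\frac1{16}+2g^2\le\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $\frac14$.

When $p_0=\frac12$, the rule plays safe throughout $I_D(\sigma)$ with probability at least $\frac78$. So it does so with probability at least $\frac58$ when $p_0=\frac12-2g$. In that instance, by (9), each of these $8^D$ rounds costs $g-\Delta\ge g/2$. The regret is therefore at least $\frac5{16}4^D>R$, a contradiction. □
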